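\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OP}{O_{\mathrm p}}
\newcommand{\oP}{o_{\mathrm p}}

\begin{document}

\title{A Short Achievability Proof for the Very Strong Gaussian Interference Channel with Heterogeneous Blocklength Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dong, Lin, Mross and Jorswieck stated a second-order achievable rate region, together with an early decoding condition, for the two-user Gaussian interference channel with very strong interference and blocklengths $n_1>n_2$. We give a short proof from Markov's inequality, the law of large numbers and the scalar central limit theorem. The transmitters send rescaled Gaussian words, and the receivers search among the unscaled ones. We use two conditions that the original statement omits: the error targets of the two final decoding steps are at most $1/2$, and, if the interference at receiver~1 is exactly at the very strong threshold, $(n_1-n_2)/\sqrt{n_2}\to\infty$. We show that the statement is false if either is dropped. Both hold whenever the total error target is at most $1/2$ and the ratio $n_2/n_1<1$ is fixed.
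\end{abstract}

\section{Introduction}
Low-latency services share spectrum with services that can afford long codewords. A receiver with an early deadline may then have to cancel an interfering codeword of which it has seen only the beginning. Decoding from such a prefix is called early decoding (ED).

Receivers with different deadlines were studied to first order by Shulman and Feder \cite{SF}. For the Gaussian broadcast channel, Lin et al.\ \cite{Lin} gave a second-order analysis of successive interference cancellation (SIC) with ED, and Mross et al.\ \cite{Mross} improved it with codewords made of two spherical blocks. For the interference channel with equal blocklengths, very strong interference does not reduce the capacities \cite{Carleial}, and strictly very strong interference does not change the dispersions \cite{LTM}.

Dong et al.\ \cite[Th.~1]{Dong} stated an ED condition and an achievable region for the Gaussian interference channel with heterogeneous blocklengths (HB-GIC). They treat the ED step with the dependence testing bound, third-moment estimates, the Berry--Esseen theorem, \cite[Lemma~47]{PPV} and terms for input constraint violations. For the rate region they refer to the broadcast analysis. The proofs for spherical codebooks in \cite{Mross,LTM,STD} need further tools, such as density or tail bounds for spherical inputs and a Berry--Esseen theorem for functions of random vectors.

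Our contribution is a complete proof that needs none of these tools. It rests on two observations. First, the ED condition of \cite{Dong} leaves a margin linear in the number of symbols read, so the law of large numbers suffices for that step. Second, rescaling a Gaussian word to the permitted energy moves it only a short distance. We therefore rescale at the transmitter but decode with the unscaled words. The power constraint then holds exactly, while Markov's inequality controls the wrong codewords. The theorem as printed in \cite{Dong} fails in two extreme regimes. We exclude them by conditions (A) and (B) below and give a counterexample in each.

Several ingredients are borrowed. Lemma~\ref{lem} is Shannon's threshold bound \cite{Shannon}, applied to nearest-neighbor decoding \cite{Lapidoth} as in \cite{STD}. Altering codewords while keeping the decoder is a standard way to meet a cost constraint \cite{PPV}; there, infeasible words are sacrificed, whereas we move every word slightly. Two spherical blocks appear in \cite{Mross}, and unequal block powers in \cite{Lin}. That the interference decoding steps are negligible at second order is also the mechanism of \cite{LTM}.

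Section~\ref{sec:model} gives the model and the one lemma we need. Section~\ref{sec:main} states the results, Section~\ref{sec:num} illustrates them, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:proof} proves the theorem. Appendix~\ref{app:counter} contains the counterexamples and is not used in that proof.

\emph{Notation:} Logarithms are natural, and $Q$ is the standard Gaussian tail function. We write $\sC(x)=\frac12\log(1+x)$ and
\[
\sV(x)=\frac{x(x+2)}{2(1+x)^2},\qquad \sV_G(x)=\frac{x}{1+x},
\]
so $\sV(x)<\sV_G(x)$ for $x>0$. A random sequence is $\OP(r)$ if its ratio to $r$ is bounded in probability, and $\oP(r)$ if that ratio tends to zero in probability.

\section{System Model and Preliminaries}\label{sec:model}
\subsection{System Model}
Let $n_1>n_2$. The outputs of the HB-GIC are
\begin{align*}
Y_{1,j}&=X_{1,j}+\sqrt{a_{12}}\,X_{2,j}+Z_{1,j},&& j\le n_1,\\
Y_{2,j}&=X_{2,j}+\sqrt{a_{21}}\,X_{1,j}+Z_{2,j},&& j\le n_2,
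\end{align*}
where $X_{2,j}=0$ for $j>n_2$ and all $Z_{k,j}$ are independent $\mathcal N(0,1)$ variables. The powers $\sP_1,\sP_2>0$ and the gains satisfy the very strong interference condition
\begin{equation}\label{vsi}
a_{12}\ge1+\sP_1,\qquad a_{21}\ge1+\sP_2 .
\end{equation}

\begin{definition}
A code assigns to each $m_k\in\{1,\dots,\sM_k\}$, $k=1,2$, a word $x_k(m_k)\in\mathbb R^{n_k}$ with $\|x_k(m_k)\|^2\le n_k\sP_k$. Receiver $k$ estimates $m_k$ from its $n_k$ outputs. For independent uniform messages, $\sP_e$ is the probability that at least one estimate is wrong.
\end{definition}

Under SIC, receiver $k$ first decodes and subtracts the other user's word, and then decodes its own. The error targets of these two steps are $\epsilon_{k,1}$ and $\epsilon_{k,2}$. The target of receiver $k$ is $\epsilon_k$, and that of the system is $\epsilon$. ED means that the first step at receiver~2 reads only the first $\tilde n_1\le n_2$ outputs.

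Powers, gains and targets are fixed. The integers $n_1,\tilde n_1,\sM_1,\sM_2$ depend on $n_2$, and $n_2\to\infty$. The result of \cite{Dong} is asymptotic too: its region has unspecified remainder terms, and its ED condition is derived under the Gaussian approximation.

\subsection{Preliminaries}
The nearest-neighbor (NN) decoder returns the index of a word closest to its observation.

\begin{lemma}\label{lem}
Let $W(1),\dots,W(\sM)$ be independent $\mathcal N(0,pI_n)$ vectors. Fix $m$, and let $Y$ be any random vector independent of $(W(m'))_{m'\ne m}$. For $v>0$ put
\[
J=n\sC(p/v)+\frac{\|Y\|^2}{2(p+v)}-\frac{\|Y-W(m)\|^2}{2v}.
\]
The probability that $J\ge\log(n\sM)$ and yet the NN decoder does not return $m$ is at most $1/n$.
\end{lemma}
\begin{IEEEproof}
For $m'\ne m$, define $J_{m'}$ like $J$, with $W(m')$ in place of $W(m)$. If $\varphi_s$ is the $\mathcal N(0,sI_n)$ density, then $e^{J_{m'}}=\varphi_v(Y-W(m'))/\varphi_{p+v}(Y)$, which has mean $1$ given $Y$. By Markov's inequality, $\Pr(J_{m'}\ge\log(n\sM))\le1/(n\sM)$. An error requires $J_{m'}\ge J$ for some $m'\neq m$, so the union bound finishes the proof.
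\end{IEEEproof}

\section{Main Results}\label{sec:main}
Define
\[
\sS=\frac{a_{21}\sP_1}{1+\sP_2},\qquad \sD=\sC(\sS)-\frac{\sS}{2(1+\sS)},
\]
and note that $0<\sD<\sC(\sS)$.

\begin{theorem}\label{thm}
Assume \eqref{vsi}. Suppose that the targets lie in $(0,1)$ and that, for $k=1,2$,
\begin{gather}
\begin{gathered}
(1-\epsilon_{k,1})(1-\epsilon_{k,2})\ge1-\epsilon_k,\\
(1-\epsilon_1)(1-\epsilon_2)\ge1-\epsilon,
\end{gathered}\label{eps}\\
n_2\ge\tilde n_1\ge\frac{\log\sM_1+\sqrt{n_1\sV(\sS)}\,Q^{-1}(\epsilon_{2,1})}{\sD},\label{ed}\\
\begin{aligned}
\log\sM_k\le{}& n_k\sC(\sP_k)-\sqrt{n_k\sV_G(\sP_k)}\,Q^{-1}(\epsilon_{k,2})\\
&+O(\log n_k).
\end{aligned}\label{rate}
\end{gather}
Suppose also that
\begin{itemize}
\item[(A)] $\epsilon_{1,2}\le1/2$ and $\epsilon_{2,2}\le1/2$;
\item[(B)] $a_{12}>1+\sP_1$, or $(n_1-n_2)/\sqrt{n_2}\to\infty$.
\end{itemize}
Then the following hold for all large $n_2$.
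\begin{itemize}
\item[(i)] There is a code with $\sP_e\le\epsilon$ in which receiver $k$ errs with probability at most $\epsilon_k$.
\item[(ii)] If $\epsilon_{2,1}<1/2$ or $(\log\sM_1)/\sqrt{n_1}\to\infty$, this code can be taken to use SIC, with ED from $\tilde n_1$ symbols. Both first steps have error probability $o(1)$. The second step at receiver $k$ has error probability at most $\epsilon_{k,2}+o(1)$, and at most $\epsilon_{k,2}$ if $\epsilon_{k,2}<1/2$.
\end{itemize}
\end{theorem}

Conditions \eqref{eps}--\eqref{rate} are the error constraints, the ED condition and the rate region of \cite[Th.~1]{Dong}, written in nats. To match \eqref{ed}, use $\sqrt{4\sS+2\sS^2}=2(1+\sS)\sqrt{\sV(\sS)}$. Any $O(\log n_k)$ term is allowed in \eqref{rate}, and the assumption $a_{21}>a_{12}$ of \cite{Dong} is not needed. The proviso in (ii) holds at every positive rate of user~1. Some proviso is unavoidable: for $\epsilon_{2,1}>1/2$, \eqref{ed} allows $\tilde n_1=1$ with $\log\sM_1$ of order $\sqrt{n_1}$.

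The proof, in Appendix~\ref{app:proof}, applies Lemma~\ref{lem} to each decoding step. In the first steps $J$ exceeds the threshold by far more than its fluctuation. In the second steps the central limit theorem applies. When $a_{12}=1+\sP_1$, user~1 creates the necessary margin by postponing a little energy until user~2 has finished.

The next result shows that (A) and (B) correct the statement and are not artifacts of the method.

\begin{proposition}\label{prop}
In each of the following cases, the remaining parameters can be chosen, with $a_{21}>a_{12}$, so that only the named hypothesis of Theorem~\ref{thm} fails and no code has $\sP_e\le\epsilon$ for large $n_2$.
\begin{itemize}
\item[(a)] Hypothesis (A): one of $\epsilon_{1,2},\epsilon_{2,2}$ has any given value in $(1/2,1)$.
\item[(b)] Hypothesis (B): $a_{12}=1+\sP_1$ and $0<n_1-n_2\le K\sqrt{n_2}$, for any given $K>0$.
\end{itemize}
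\end{proposition}

\begin{remark}\label{rem}
The proof gives more than is stated. If $\sV_G$ is replaced by $\sV$ in \eqref{rate}, then (i) holds without (A), because the limit in \eqref{lim} becomes $1-\epsilon_{k,2}$. Also, the ED step needs only $\tilde n_1\to\infty$ and $\limsup(\log\sM_1)/\tilde n_1<\sC(\sS)$. Improvements of both kinds were obtained for the broadcast channel in \cite{Mross}.
\end{remark}

\section{Numerical Illustration}\label{sec:num}
One setting in \cite{Dong} is $\sP_1=\sP_2=10$, $a_{12}=11$, $a_{21}=35$. It lies on the boundary $a_{12}=1+\sP_1$, which Theorem~\ref{thm} covers for any fixed ratio $n_2/n_1<1$ compatible with \eqref{ed}. Here $\sC(\sS)\approx1.745$ and $\sD\approx1.261$, so the margin that we use in the ED step is about $0.48$ nats per symbol. At rate $\sC(\sP_1)\approx1.199$, condition \eqref{ed} asks asymptotically for $\tilde n_1/n_1$ of about $0.95$. By Remark~\ref{rem}, $0.69$ suffices.

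\section{Conclusion}\label{sec:conc}
Under (A) and (B), the achievability theorem of \cite{Dong} follows from one threshold bound and the basic limit theorems, and neither condition can be deleted. We have not given explicit error bounds at a fixed blocklength, nor the second-order region when (B) fails.

\appendices
\section{Proof of Theorem \ref{thm}}\label{app:proof}
We assume the proviso of (ii) until the last paragraph.

\subsection{The Code}
Let $d=n_1-n_2$ and $\ell=\min\{n_2,d\}$. Put $\Delta=0$ if $a_{12}>1+\sP_1$, and $\Delta=(n_2\ell)^{1/3}$ otherwise. In the latter case $\ell/\sqrt{n_2}\to\infty$ by (B). In both cases $\Delta=o(n_2)$ and
\begin{equation}\label{delta}
\frac{\Delta^2}{\ell}=o(\sqrt{n_2}),\quad
\sqrt{n_2}\Big(a_{12}-1-\sP_1+\frac{\Delta}{n_2}\Big)\to\infty .
\end{equation}

Draw independent words $W_k(m)\sim\mathcal N(0,\sP_kI_{n_k})$. Obtain $X_2(m)$ by rescaling $W_2(m)$ to energy $n_2\sP_2$. Obtain $X_1(m)$ by rescaling the first $n_2$ entries of $W_1(m)$ to energy $n_2\sP_1-\Delta$ and the last $d$ entries to energy $d\sP_1+\Delta$. User $k$ sends $X_k(m_k)$, so $\|X_k(m_k)\|^2=n_k\sP_k$. We drop the message index from the sent words.

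Rescaling a block $B\sim\mathcal N(0,\sP I_b)$ to energy $h$ moves it by $|\|B\|-\sqrt h|\le|\|B\|^2-h|/\sqrt h$. The mean square of this distance is at most $(2b\sP^2+(h-b\sP)^2)/h$. Hence, by \eqref{delta},
\begin{equation}\label{close}
\E\|X_2-W_2\|^2=O(1),\quad \E\|X_1-W_1\|^2=o(\sqrt{n_2}).
\end{equation}

Every step uses NN decoding with the \emph{unscaled} words $W_k(\cdot)$, multiplied by the channel gain and truncated to the symbols read. The first steps read $\tilde n_1$ symbols at receiver~2 and $n_2$ symbols at receiver~1. Each receiver then subtracts the contribution of the \emph{rescaled} word that it has identified, and decodes its own message from all its symbols.

\subsection{First Step at Receiver 2}
By \eqref{ed} and either alternative of the proviso,
\begin{equation}\label{first}
\tilde n_1\to\infty,\qquad \limsup\frac{\log\sM_1}{\tilde n_1}\le \sD<\sC(\sS).
\end{equation}
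Restrict all vectors to the first $n=\tilde n_1$ entries, and apply Lemma~\ref{lem} with $p=a_{21}\sP_1$ and $v=1+\sP_2$. The observation is $Y=\sqrt{a_{21}}\,\alpha W_1+\beta W_2+Z_2$, where the scale factors $\alpha,\beta$ tend to $1$ in probability. By the law of large numbers,
\[
\|Y\|^2/n\to p+v,\qquad \|Y-\sqrt{a_{21}}W_1\|^2/n\to v
\]
in probability. Thus $J/n\to\sC(\sS)$ in probability, and by \eqref{first} the error probability tends to zero.

\subsection{First Step at Receiver 1}
Restrict all vectors to the first $n=n_2$ entries, and take $p=a_{12}\sP_2$ and $v=1+\sP_1-\Delta/n$. The three terms of $Y=\sqrt{a_{12}}X_2+X_1+Z_1$ have energies $np$, $n\sP_1-\Delta$ and $n+\OP(\sqrt n)$. They are independent and rotation invariant, so their pairwise inner products have second moment $O(n)$. Together with $\|X_2-W_2\|=\OP(1)$, this gives
\begin{align*}
\|Y\|^2&=n(p+v)+\OP(\sqrt n),\\
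\|Y-\sqrt{a_{12}}W_2\|^2&=nv+\OP(\sqrt n).
\end{align*}
Thus $J=n\sC(p/v)+\OP(\sqrt n)$. Since $p/v-\sP_2=\sP_2(a_{12}-v)/v$, \eqref{delta} gives $\sqrt n\,(\sC(p/v)-\sC(\sP_2))\to\infty$. By \eqref{rate}, $\log(n\sM_2)\le n\sC(\sP_2)+O(\sqrt n)$. So this error probability also tends to zero.

\subsection{The Second Steps}
After correct cancellation, receiver $k$ has $Y=X_k+Z_k$. Apply Lemma~\ref{lem} to this vector, with $n=n_k$, $p=\sP_k$ and $v=1$. The difference $U=X_k-W_k$ is independent of $Z_k$, so $\E\langle U,Z_k\rangle^2=\E\|U\|^2=o(\sqrt n)$ by \eqref{close}. Hence
\[
\|Y-W_k\|^2=\|Z_k+U\|^2=\|Z_k\|^2+\oP(\sqrt n).
\]
Using $\|X_k\|^2=np$, we obtain
\begin{gather*}
J=n\sC(p)+T_k+\oP(\sqrt n),\\
T_k=\frac{2\langle X_k,Z_k\rangle+p\,(n-\|Z_k\|^2)}{2(1+p)}.
\end{gather*}
Let $t_k=Q^{-1}(\epsilon_{k,2})$ and
\[
\mathcal A_k=\big\{T_k\ge-\sqrt{n\sV_G(p)}\,t_k+\delta\sqrt n\big\},
\]
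where $\delta\to0$ slowly enough that $\delta\sqrt n$ dominates the $\oP(\sqrt n)$ term above and the $O(\log n)$ term in $\log(n\sM_k)$. By \eqref{rate} and Lemma~\ref{lem}, the probability that $\mathcal A_k$ occurs and the second step fails tends to zero.

Given the codebooks and messages, rotate $X_k$ to $(\sqrt p,\dots,\sqrt p)$. Then $T_k$ has the law of a sum of $n$ independent copies of
\[
\frac{2\sqrt p\,G+p(1-G^2)}{2(1+p)},\qquad G\sim\mathcal N(0,1),
\]
which has mean $0$ and variance $\sV(p)$. By (A), $t_k\ge0$. The central limit theorem gives
\begin{equation}\label{lim}
\Pr(\mathcal A_k)\to1-Q\Big(t_k\sqrt{\sV_G(p)/\sV(p)}\Big)\ge1-\epsilon_{k,2},
\end{equation}
and the inequality is strict if $\epsilon_{k,2}<1/2$.

\subsection{Choosing One Code}
Let $\mathcal B$ be the event that a first step fails or that, for some $k$, $\mathcal A_k$ occurs and the second step fails on $X_k+Z_k$. We have shown that $\Pr(\mathcal B)\to0$. Fix codebooks for which the conditional probability of $\mathcal B$ is at most $\Pr(\mathcal B)$.

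The conditional law of $T_k$ does not depend on the codebooks or messages, and $Z_1,Z_2$ are independent. So for this fixed code $\mathcal A_1,\mathcal A_2$ are independent and satisfy \eqref{lim}. Receiver $k$ is correct on $\mathcal A_k\setminus\mathcal B$. It therefore succeeds with probability at least $1-\epsilon_{k,2}-o(1)$, and both receivers succeed with probability at least $(1-\epsilon_{1,2})(1-\epsilon_{2,2})-o(1)$. Since $\epsilon_{k,1}>0$, \eqref{eps} absorbs the $o(1)$ terms. This proves (i) and (ii) under the proviso.

Finally, we prove (i) without the proviso. The blocklengths with $\log\sM_1\ge n_1^{2/3}$ satisfy it, so suppose $\log\sM_1<n_1^{2/3}$. If $n_1\le2n_2$, then \eqref{first} holds with $n_2$ in place of $\tilde n_1$, and the proof applies. If $n_1>2n_2$, let user~1 send only in the last $d$ symbols, so that there is no interference. The second-step analysis is unchanged for user~2. For user~1, with length $d>n_1/2$, it gives $J=d\sC(\sP_1)+\OP(\sqrt d)$ and hence a vanishing error probability. \hfill$\blacksquare$

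\section{Proof of Proposition \ref{prop}}\label{app:counter}
We use three known facts. The first two concern length-$n$ codes with $\sM$ words of energy at most $n\sP$ on the point-to-point channel with noise $Z\sim\mathcal N(0,I_n)$.

\emph{F1} \cite{Hayashi,PPV}: If $\log\sM\ge n\sC(\sP)-t\sqrt{n\sV(\sP)}-o(\sqrt n)$, the average error probability is at least $Q(t)-o(1)$.

\emph{F2} \cite[Th.~7 and footnote~9]{PV}: If the maximal error probability is at most $3/4$, possibly with a randomized decoder, and $X$ is a uniform codeword, then the relative entropy of $X+Z$ with respect to $\mathcal N(0,(1+\sP)I_n)$ is at most $n\sC(\sP)-\log\sM+\sqrt{6n(3+4\sP)}+\log8$.

\emph{F3} \cite{Ledoux}: If $\Pr(Z\in A)\ge1/4$, then $Z$ is within distance $r$ of $A$ with probability at least $1-4e^{-r^2/4}$.

In both parts, \eqref{eps} and \eqref{rate} hold with equality, $\tilde n_1=n_2$, and $a_{21}>a_{12}$ is large enough for \eqref{vsi} and \eqref{ed}. This is possible since $n_1/n_2$ is bounded and $\sD\to\infty$ as $a_{21}\to\infty$.

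\subsection{Part (a)}
This obstruction was noted for a single link in \cite{STD}. Let $n_1=2n_2$, let $t=Q^{-1}(\epsilon_{k,2})<0$, and give the other three steps the target $\eta$. Even if receiver $k$ knows the other message, F1 bounds its error probability below by $Q(t\sqrt{\sV_G(\sP_k)/\sV(\sP_k)})-o(1)$. This limit exceeds $\epsilon_{k,2}$, whereas $\epsilon\to\epsilon_{k,2}$ as $\eta\to0$. A small $\eta$ gives the claim.

\subsection{Part (b)}
For a small $\eta\le1/160$, take
\[
\sP_1=Q^{-1}(\eta)^{-2}\le1,\quad \sP_2=1,\quad a=a_{12}=1+\sP_1 .
\]
Let $\epsilon_{2,2}=1/2$, and give the other three steps the target $\eta$. Write $n=n_1$, and pad the words of user~2 with zeros. Below, $c$ denotes constants that depend on $K$ but not on $\eta$. For large $n$ we have $\log\sM_k\ge n\sC(\sP_k)-c\sqrt n$. Suppose that codes with $\sP_e\le\epsilon$ exist for infinitely many $n$.

\emph{1) Receiver 1 rarely errs.} Let $s_k$ be the success probability of receiver $k$ given both messages. The noises are independent, so $\E[s_1s_2]\ge(1-3\eta)/2$. For each $m_1$, the fraction of $m_2$ with $s_2>1/2+\eta$ is $o(1)$, uniformly in $m_1$. Otherwise these words would violate F1 at length $n_2$ with $t=0$. Hence $(1-3\eta)/2\le(1/2+\eta)\E s_1+o(1)$, and $\E s_1\ge1-5\eta$ for large $n$.

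\emph{2) Receiver 1 decodes both messages on a large subcode.} Let $\Gamma_m$ be the disjoint NN regions of the words $x_2(m)$. Since NN decoding is optimal, the average of $\Pr(x_2(m)+Z\in\Gamma_m)$ is at least $\E s_2\ge7/16$. This probability is therefore at least $1/4$ for at least a quarter of the $m$. Discard those $m$ given which receiver~1 errs with probability above $40\eta$. A set $\mathcal G$ of at least $\sM_2/8$ messages remains.

Put $r=\log n$ and $\rho=2r/(\sqrt a-1)$. If $m,m'\in\mathcal G$ and $\|x_2(m)-x_2(m')\|\le\rho$, the Cauchy--Schwarz inequality gives
\[
\tfrac1{16}\le\Pr(x_2(m')+Z\in\Gamma_{m'})^2\le e^{\rho^2}\Pr(x_2(m)+Z\in\Gamma_{m'}).
\]
So each $m$ has at most $16e^{\rho^2}$ such neighbors. Greedy selection gives $\mathcal G_2\subseteq\mathcal G$ with pairwise distances above $\rho$ and $\log|\mathcal G_2|\ge\log\sM_2-o(\sqrt n)$.

For $m\in\mathcal G_2$, F3 places $Z$ within $r$ of $\Gamma_m-x_2(m)$ with probability $1-o(1)$. In that event every $u=x_2(m')-x_2(m)$ with $m'\in\mathcal G_2\setminus\{m\}$ satisfies
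\[
\langle Z,u\rangle\le\|u\|^2/2+r\|u\|<\sqrt a\,\|u\|^2/2 .
\]
Thus NN decoding within $\mathcal G_2$ recovers $m$ from $\sqrt a\,x_2(m)+Z$.

For $m_2$ uniform on $\mathcal G_2$, let $\mathcal G_1$ consist of those $m_1$ given which receiver~1 errs with probability at most $80\eta$. Then $|\mathcal G_1|\ge\sM_1/2$. On $\mathcal G_1\times\mathcal G_2$, receiver~1 can decode $m_1$, subtract it and decode $m_2$, with average error probability at most $80\eta+o(1)$.

\emph{3) This is impossible.} We control inner products through F2, as Tan \cite{Tan} does for the multiple-access channel. Let $X_1,X_2$ be independent uniform words from $\mathcal G_1,\mathcal G_2$, and let $\Sigma_k=\E X_kX_k^{\top}$. Each $\mathcal G_k$ is a point-to-point code with maximal error probability at most $3/4$; for $\mathcal G_1$, the decoder simulates the interference.

Let $\lambda_j$ be the eigenvalues of $(I_n+\Sigma_k)/(1+\sP_k)$. By F2 and the maximum entropy property of the Gaussian law,
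\[
\textstyle\frac12\sum_j(\lambda_j-1-\log\lambda_j)\le c\sqrt n .
\]
Since $\lambda-1-\log\lambda\ge\lambda/2$ for $\lambda\ge6$, the eigenvalues above $6$ sum to at most $c\sqrt n$. Hence $\sum_j\lambda_j^2\le cn$ and $\operatorname{tr}\Sigma_k^2\le cn$. It follows that $\E\langle X_1,X_2\rangle^2=\operatorname{tr}(\Sigma_1\Sigma_2)\le cn$.

At least half of the pairs therefore satisfy $\|x_1+\sqrt a\,x_2\|^2\le n\sP+c\sqrt n$, where $\sP=\sP_1+a\in[1,3]$ and $\sC(\sP)=\sC(\sP_1)+\sC(\sP_2)$. Pad these sums with $\lceil c\sqrt n\rceil$ zeros. They form a point-to-point code of power $\sP$ and some length $n'$, with log-size at least $n'\sC(\sP)-c\sqrt{n'}$ and average error probability at most $160\eta+o(1)$. By F1, $160\eta\ge Q(c/\sqrt{\sV(1)})$. As $c$ does not depend on $\eta$, this is false for small $\eta$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{SF} N. Shulman and M. Feder, ``Static broadcasting,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2000.
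\bibitem{Lin} P.-H. Lin, S.-C. Lin, P.-W. Chen, M. Mross, and E. A. Jorswieck, ``Gaussian broadcast channels under heterogeneous blocklength constraints,'' arXiv:2109.07767.
\bibitem{Mross} M. Mross, P.-H. Lin, and E. A. Jorswieck, ``New inner and outer bounds for Gaussian broadcast channels with heterogeneous blocklength constraints,'' arXiv:2202.02110.
\bibitem{Carleial} A. B. Carleial, ``A case where interference does not reduce capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, 1975.
\bibitem{LTM} S.-Q. Le, V. Y. F. Tan, and M. Motani, ``A case where interference does not affect the channel dispersion,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{Dong} K. Dong, P.-H. Lin, M. Mross, and E. A. Jorswieck, ``Second-order rate analysis of a two-user Gaussian interference channel with heterogeneous blocklength constraints,'' arXiv:2311.09711, 2023.
\bibitem{PPV} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
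\bibitem{STD} J. Scarlett, V. Y. F. Tan, and G. Durisi, ``The dispersion of nearest-neighbor decoding for additive non-Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{Shannon} C. E. Shannon, ``Certain results in coding theory for noisy channels,'' \emph{Inf. Control}, vol. 1, 1957.
\bibitem{Lapidoth} A. Lapidoth, ``Nearest neighbor decoding for additive non-Gaussian noise channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
\bibitem{Hayashi} M. Hayashi, ``Information spectrum approach to second-order coding rate in channel coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{PV} Y. Polyanskiy and S. Verd\'u, ``Empirical distribution of good channel codes with nonvanishing error probability,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014. Numbering follows the extended version, arXiv:1309.0141.
\bibitem{Ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon}. Amer. Math. Soc., 2001.
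\bibitem{Tan} V. Y. F. Tan, ``Second-order asymptotics for the Gaussian multiple-access channel at corner points,'' arXiv:2608.18231, 2026.
\end{thebibliography}

\end{document}
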